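# Exactly Truthful Auctions with Independent Values Need Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When bidders' values for items are independent, polynomially many samples suffice to learn a multi-item auction with nearly optimal revenue. The learned auction, however, is only approximately dominant-strategy incentive compatible (DSIC), and it has been open whether exact truthfulness can be achieved at a similar cost. In this paper, we show that it cannot. For $m$ additive bidders and $m$ items with independent values in $[0,1]$, every learner that outputs an exactly DSIC auction needs $2^{\Omega(m)}$ samples to come within an inverse-polynomial additive error of the optimal DSIC revenue. This holds even when all marginals but one are known. For additive error $1$, we show that $2^{m^{\Omega(1)}}$ samples are needed. Both bounds are information-theoretic and apply to randomized auctions.

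## 1 Introduction

The revenue-maximizing auction depends on the distribution of the bidders' values, which a seller usually knows only through past data. This makes auction design a statistical learning problem (Cole and Roughgarden, 2014). Its two requirements are of different kinds. Revenue needs to be high only on average, whereas truthfulness must hold at every profile of bids, including profiles that never appear in the data.

For a single item, the sample complexity is essentially settled (Guo et al., 2019). For many items with correlated values, exponentially many samples are necessary (Dughmi et al., 2014), so the standard model takes all values to be independent. In this model, Gonczarowski and Weinberg (2018) showed that $\mathrm{poly}(n,m,1/\varepsilon)$ samples suffice, for $n$ bidders and $m$ items, to learn an $\varepsilon$-DSIC auction whose revenue is within $\varepsilon$ of the best DSIC auction. They obtained exact truthfulness for one bidder and for one item, and left the general case open.

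In this paper, we settle the general case negatively. The lower bound holds in the basic setting: additive bidders, bounded independent values, and no constraint except that each item is sold at most once. To our knowledge, no superpolynomial lower bound was known under independence.

The proof has two main components: 1) a two-bidder problem in which incentive constraints amplify an exponentially small, unknown perturbation of one value into a noticeable loss; and 2) a reduction that turns this loss into lost revenue while keeping all values independent. These are presented in Sections 2 and 3.

**Notation.** We write $(x)_+=\max(x,0)$, $e_j$ for the standard basis vector of item $j$, and $\oplus$ for addition modulo $2$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.1 Problem formulation

**Additive auctions.** Bidder $i$ has a type $v_i\in[0,1]^m$. An auction $\mathcal M$ maps each profile $v$ to allocation probabilities $x_i(v)\in[0,1]^m$, with $\sum_i x_{ij}(v)\le1$ for every item $j$, and to expected payments $p_i(v)$.

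**Truthfulness constraint.** The auction is DSIC if, for all $i$, $v$ and $v_i'$,
$$v_i\cdot x_i(v)-p_i(v)\ \ge\ v_i\cdot x_i(v_i',v_{-i})-p_i(v_i',v_{-i}).$$
It is $\varepsilon$-DSIC if this holds up to an additive $\varepsilon$. It is individually rational (IR) if the left side is always nonnegative. Adding the DSIC constraints of two types gives the standard *weak monotonicity* inequality (Rochet, 1987):
$$\big(x_i(v_i',v_{-i})-x_i(v_i,v_{-i})\big)\cdot(v_i'-v_i)\ge0.\tag{1}$$

**Goal.** Let $\mathrm{Rev}(\mathcal M,D)$ be the expected total payment when $v\sim D$, and let $\mathrm{OPT}(D)$ be its supremum over DSIC and IR auctions. A *learner* receives $N$ independent profiles from $D$ and outputs a DSIC and IR auction $\widehat{\mathcal M}$. It may be randomized and computationally unbounded. Its goal is $\mathrm{Rev}(\widehat{\mathcal M},D)\ge\mathrm{OPT}(D)-\varepsilon$.

**Assumption 1 (Independent values).** Under $D$, all $nm$ values are mutually independent.

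Our distributions have finite support, and $\mathrm{OPT}(D)$ can then be computed by imposing the constraints only on the support. Indeed, an auction on the support extends to all profiles as follows (cf. Dobzinski et al., 2011). If exactly one bidder reports a type outside her support, she receives her favorite among the null outcome and the outcomes of her supported reports, and the others receive and pay nothing. If several bidders do so, nobody receives or pays anything.

### 1.2 Related works

**Learning multi-item auctions:** The closest work is Gonczarowski and Weinberg (2018). The result for $\varepsilon$-DSIC auctions quoted above is Theorem 11 of their arXiv version. Their Open Problem 3 asks whether polynomially many samples suffice to convert an $\varepsilon$-DSIC auction into a DSIC auction with revenue loss $\mathrm{poly}(\varepsilon)\,\mathrm{poly}(n,m)$, which would make the learned auction exactly truthful. Our result rules out this route and every other. Brustle et al. (2020) extend the learning of approximately Bayesian truthful auctions to graphical models. Exactly truthful simple auctions can be learned with constant-factor revenue guarantees (Morgenstern and Roughgarden, 2016; Cai and Daskalakis, 2017). The lower bound of Dughmi et al. (2014) hides information in correlations between items, which Assumption 1 excludes.

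**Approximate versus exact truthfulness:** For Bayesian incentive compatibility, approximate truthfulness can be made exact at a small cost in revenue (Daskalakis and Weinberg, 2012; Cai et al., 2021; Conitzer et al., 2020). For dominant strategies, Lundy and Fu (2020) exhibit obstacles to extending a mechanism from a discrete type space to its convex hull.

**Borrowed techniques:** Absorbing a small incentive error by mixing in a strictly truthful mechanism goes back to Nissim et al. (2012) and Fiat et al. (2013). We use it in Proposition 1. Rare and very high values, with ties broken by types that have two such values, appear in the hardness proofs of Chen et al. (2015). Lemma 4 uses this device, along with a style of analysis of two-point values found in Daskalakis et al. (2014) and Yao (2017). Lemma 3 is a fractional version of the textbook reduction from satisfiability to set packing.

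## 2 A hard implementation problem

We first describe a problem without revenue. There are two bidders, $A$ and $B$, and the seller seeks a truthful allocation rule with small expected penalty. Values in this section may be negative. Fix a large integer $K$ and set
$$L=5K,\qquad q=L^{-6},\qquad \delta=9\cdot3^{-L}.$$

**Types.** Bidder $A$ has uniform bits $\alpha,h_0,\dots,h_L,g_0,\dots,g_L$. Bidder $B$ has uniform bits $\beta,\sigma,S_1,\dots,S_L$ and a uniform index $k\in\{0,\dots,2L-1\}$. All of these are independent. Bidder $A$ also has a sign $\xi\in\{\pm1\}$, specified below.

The types are $a=w+qt$ and $b=w'+qt'$. The *fine parts* $t,t'$ and the *coarse parts* $w,w'$ are given in the following table.

| Bidder | Item | Fine part | Nonzero coarse values |
|---|---|---|---|
| $A$ | $0,\ 1,\ 2$ | $0$ | $\pm\frac12,\pm1$ |
| $A$ | odd | $\delta\xi+\sum_{l\text{ odd}}3^{-l}h_l$ | $\pm\frac12,\pm1$ |
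| $A$ | even | $\sum_{l\ge2\text{ even}}3^{-l}h_l$ | $\pm\frac12,\pm1$ |
| $A$ | mask $l$, for $1\le l\le L$ | $3^{-l}g_l$ | $\pm\frac12,\pm1$ |
| $A$ | $+$ and $-$ | $h_0/2$ and $g_0/2$ | $-1$ |
| $A$ | flag of $A$ | $\alpha$ | none |
| $B$ | $1$ and $2$ | $k/(4L)$ and $0$ | $\pm1$ |
| $B$ | key $l$, for $1\le l\le L$ | $S_l$ | none |
| $B$ | switch | $q\sigma$ | none |
| $B$ | flag of $B$ | $\beta$ | none |

Coarse coordinates are independent of each other and of the fine parts. Each listed nonzero value has probability $q^3$ for $A$ and $q$ for $B$, and otherwise the coordinate is zero. A bidder may receive only the items listed for her. Thus only items $1$ and $2$ are shared.

**Hidden information.** For a function $\omega:\{0,1\}^K\to\{\pm1\}$, the distribution $P_\omega$ sets
$$\xi=\omega(h_1,h_3,\dots,h_{2K-1}).$$
The distribution $\bar P$ instead draws $\xi$ uniformly and independently. All values are independent under each of these distributions, and only the marginal of the item "odd" varies among them.

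**Penalty.** Call the flags, the switch, the keys and the items $+,-$ *readable*. For a readable item $j$, let $r_j=1$ if its value is the largest possible, and $r_j=0$ otherwise. The largest value exceeds all others by at least $q^2$. The vector $r$ consists of $\alpha,\beta,\sigma,S,r_+,r_-$.

Let $\rho_\sigma(l)=1$ if $l\equiv\sigma\pmod2$, and $\rho_\sigma(l)=\frac12$ otherwise. Let $J$ be the set of items of $A$ other than her flag. Define $d=d(b)\in\mathbb R^J$ by
$$d_0=d_2=d_+=1,\qquad d_1=d_-=-1,$$
$$d_{\rm odd}=\rho_\sigma(1),\qquad d_{\rm even}=\rho_\sigma(2),\qquad d_{{\rm mask}\,l}=(2S_l-1)\rho_\sigma(l).$$
This determines a segment of allocations
$$X_j(\chi)=(-d_j)_++\chi d_j,\qquad j\in J,\quad \chi\in[0,1].$$

Let $z_j=x^A_j+x^B_j\in[0,1]$ be the total amount of item $j$ that is allocated. Define
$$
\begin{aligned}V_1&=\alpha(1-\beta)\sum_{j\in J}|z_j-X_j(z_0)|, & V_2&=\alpha\beta\,(z_1+z_2),\\
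V_3&=(1-\alpha)\beta\,(1-z_1-z_2)_+, & V_4&=(1-\beta)\,|r_+-r_-|\,|z_0-r_+|,
\end{aligned}
$$
and
$$\Phi(r,z)=V_1+V_2+q^6V_3+q^8V_4.$$
An allocation rule is *implementable* if some payments make it DSIC. Let $\mathrm{pen}(P)$ be the infimum of $\mathbb E_P\Phi$ over implementable rules on the support of $P$.

### 2.1 Overview

Define the digits $y_0=h_0-g_0$ and $y_l=h_l-(g_l\oplus S_l)$ for $l\ge1$, and let
$$F_\sigma(y)=\frac{y_0}{2}+\sum_{l=1}^L\rho_\sigma(l)3^{-l}y_l,\qquad \pi(b)=\sum_{l=1}^L\rho_\sigma(l)3^{-l}S_l.$$
Since $(2S_l-1)g_l=S_l-(g_l\oplus S_l)$, we have
$$d\cdot t=\pi(b)+F_\sigma(y)+\rho_\sigma(1)\delta\xi.\tag{2}$$
Each weight in $F_\sigma$ exceeds the sum of the later weights, the tightest case being $\frac12>\frac98(\frac13+\frac1{18})$. Hence, for both values of $\sigma$, the sign of $F_\sigma(y)$ is that of the first nonzero digit. The two forms $F_0$ and $F_1$ agree in sign but order their inputs differently.

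The penalties $V_1,V_2,V_3$ confine $A$ to the segment $X(\chi)$ and make $B$ take what she leaves of the shared items. The incentives of $A$ then make $\chi$ increasing in $d\cdot t$. The incentives of $B$ make $\chi$ increasing in $k$, even when $\sigma$ changes at the same time. Without the perturbation $\delta\xi$, the rule $\chi=\mathbf 1[F_\sigma(y)>0]$ meets both requirements.

The perturbation spoils this rule near ties. Each change of $\sigma$ moves the damage up by one digit, until it reaches the leading digit and is charged by $V_4$. Near-ties are exponentially rare among profiles. Nevertheless, the seller cannot avoid them by excluding a few types of $A$, because a constant fraction of her types are in a near-tie for some key $S$.

A seller who knows $\omega$ can cancel the perturbation through the prices.

**Proposition 1.** *For every $\omega$, we have $\mathrm{pen}(P_\omega)=O(L^{-53})$.*

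The proof is in Appendix A.1.

## 3 Sample complexity lower bound

We now state the main result and the lemmas that connect it to Section 2.

**Theorem 1 (Exponential lower bound).** *There are absolute constants $c_1,c_2>0$ such that the following holds for all sufficiently large $m$, with $n=m$. For every learner that uses $N\le2^{c_1m}$ samples, there is a finitely supported distribution $D$ on $[0,1]^{m\times m}$ that satisfies Assumption 1 and*
$$\mathbb P\Big(\mathrm{Rev}(\widehat{\mathcal M},D)\ge\mathrm{OPT}(D)-m^{-c_2}\Big)\le2^{-c_1m}.$$
*This remains true if the learner is given all marginals of $D$ but one.*

In particular, no bound of the form $\mathrm{poly}(n,m,1/\varepsilon)$ is possible. The complete proof is in Appendices A–C.

### 3.1 Proof sketch of Theorem 1

The central step shows that a seller who must accommodate both signs of $\xi$ incurs a much larger penalty.

**Lemma 1 (Amplification).** *We have $\mathrm{pen}(\bar P)=\Omega(L^{-52})$.*

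We convert penalty into revenue in three steps. In a *cost market*, each bidder has a set of items she may receive, and independent real values for them. The seller maximizes expected payments minus a production cost $\Gamma(z)$, subject to DSIC and IR. Here $z$ is the vector of total amounts sold.

A *hinge* is a function $\lambda(\ell)_+$ with $\lambda\in(0,1]$, where $\ell$ is affine in at most seven variables, its linear coefficients lie in $\{\pm\frac12,\pm1\}$, and its constant term lies in $\frac12\mathbb Z$.

A production cost cannot depend on types, whereas $\Phi$ depends on $r$. The first reduction therefore adds a bidder who usually triggers a sale that reveals $r$, and occasionally triggers the problem of Section 2. Her incentive constraints carry $r$ from the first situation to the second.

**Lemma 2 (From penalties to costs).** *Each $P\in\{P_\omega\}_\omega\cup\{\bar P\}$ can be mapped to a cost market with three bidders, $O(L)$ items, values of size $L^{O(1)}$, and a cost that is a sum of $O(L)$ hinges. The values of $A$ and $B$ are fixed coordinatewise affine images of their values under $P$, and nothing else depends on $P$. For every $\omega$, the optimal profit for $P_\omega$ exceeds that for $\bar P$ by $\Omega(L^{-120})$.*

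A *package market* has ordinary additive bidders with nonnegative values, together with a list of packages. A package is a set $I$ of items and a known value $v>0$. At each profile, the seller may sell a fraction $f\in[0,1]$ of the package. This uses $f$ of every item in $I$ and earns $vf$.

**Lemma 3 (From costs to packages).** *A cost market with $m$ items and $H$ hinges can be replaced by a package market with $O(m+H)$ items and packages, so that the optimum changes by an additive constant. The packages form at most $16$ classes, each consisting of pairwise disjoint sets. The construction and the constant depend on the distribution only through a bound on the absolute values of the original values. All new values are polynomial in $m$, $H$ and this bound.*

The *size* of a package market is the sum of the package values and of the largest possible values of all bidder–item pairs.

**Lemma 4 (From packages to additive bidders).** *Consider a package market with $m$ items and size at most $R$, and let $0<p\le1/(3m)$. A class of pairwise disjoint packages can be replaced by one additive bidder with independent values per package, so that the size is at most $19mR/p^2$ and*
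$$|\mathrm{OPT}_{\rm new}-\mathrm{OPT}_{\rm old}-Q|\le3mpR.$$
*The new bidders and the number $Q$ depend only on the class and on $p$.*

Apply Lemmas 2 and 3, and then apply Lemma 4 once per class, each time with $3mpR=L^{-121}$. The size stays polynomial in $L$, since there are at most $16$ classes. Rescaling all values into $[0,1]$ gives the following.

**Corollary 1 (Revenue gap).** *There are an absolute constant $c_2$ and product distributions $D_\omega,\bar D$ of values in $[0,1]$, with $O(L)$ additive bidders and items, such that for every $\omega$,*
$$\mathrm{OPT}(D_\omega)\ge\mathrm{OPT}(\bar D)+2L^{-c_2}.$$
*They differ in a single marginal, which is a fixed affine image of the marginal of "odd" under $P_\omega$ or $\bar P$, respectively.*

Finally, $2^{K/2}$ samples reveal only an exponentially small fraction of a random $\omega$. The learner's revenue under $D_\omega$ is therefore essentially its revenue under $\bar D$, which is at most $\mathrm{OPT}(\bar D)$.

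## 4 Extension to constant accuracy

The accuracy in Theorem 1 shrinks with $m$. Placing polynomially many independent copies of the instance side by side multiplies the revenue gap, and gives a bound for fixed accuracy.

**Theorem 2 (Constant accuracy).** *There is an absolute constant $c_3>0$ such that the following holds for all sufficiently large $m$, with $n=m$. For every learner that uses $N\le2^{m^{c_3}}$ samples, there is a distribution $D$ on $[0,1]^{m\times m}$ that satisfies Assumption 1 and*
$$\mathbb P\Big(\mathrm{Rev}(\widehat{\mathcal M},D)\ge\mathrm{OPT}(D)-1\Big)\le2^{-m^{c_3}}.$$

Appendix C proves the two theorems together.

## 5 Conclusion

Under independent values, approximately DSIC auctions can be learned from polynomially many samples. We showed that exactly DSIC auctions can require exponentially many. We did not optimize the exponents, and $c_2$ is very large. Our construction uses growing numbers of bidders and items, so it leaves open the dependence on $\varepsilon$ when both are fixed.

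## References

- J. Brustle, Y. Cai, C. Daskalakis (2020). Multi-item mechanisms without item-independence: Learnability via robustness. *EC*. arXiv:1911.02146.
- Y. Cai, C. Daskalakis (2017). Learning multi-item auctions with (or without) samples. *FOCS*.
- Y. Cai, A. Oikonomou, G. Velegkas, M. Zhao (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*. arXiv:1911.10172.
- X. Chen, I. Diakonikolas, A. Orfanou, D. Paparas, X. Sun, M. Yannakakis (2015). On the complexity of optimal lottery pricing and randomized mechanisms. *FOCS*.
- R. Cole, T. Roughgarden (2014). The sample complexity of revenue maximization. *STOC*.
- V. Conitzer, Z. Feng, D. Parkes, E. Sodomka (2020). Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579.
- C. Daskalakis, A. Deckelbaum, C. Tzamos (2014). The complexity of optimal mechanism design. *SODA*.
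- C. Daskalakis, S. M. Weinberg (2012). Symmetries and optimal multi-dimensional mechanism design. *EC*.
- S. Dobzinski, H. Fu, R. Kleinberg (2011). Optimal auctions with correlated bidders are easy. *STOC*.
- S. Dughmi, L. Han, N. Nisan (2014). Sampling and representation complexity of revenue maximization. *WINE*.
- A. Fiat, A. Karlin, E. Koutsoupias, A. Vidali (2013). Approaching utopia: Strong truthfulness and externality-resistant mechanisms. *ITCS*.
- Y. Gonczarowski, S. M. Weinberg (2018). The sample complexity of up-to-ε multi-dimensional revenue maximization. *FOCS*. arXiv:1808.02458.
- C. Guo, Z. Huang, X. Zhang (2019). Settling the sample complexity of single-parameter revenue maximization. *STOC*.
- T. Lundy, H. Fu (2020). Limitations of incentive compatibility on discrete type spaces. *AAAI*.
- J. Morgenstern, T. Roughgarden (2016). Learning simple auctions. *COLT*.
- K. Nissim, R. Smorodinsky, M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *ITCS*.
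- J.-C. Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*.
- A. C.-C. Yao (2017). Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. *EC*.

## Appendix A. Proofs for the implementation problem

Throughout, $K$ is sufficiently large. In particular, $\mathbb P(w=0,w'=0)\ge\frac12$.

### A.1 Proof of Proposition 1

Set $\eta=144\cdot3^{-K}/q$, which is exponentially small in $L$.

**Rule for $A$.** If $\beta=1$, she receives and pays nothing. Suppose $\beta=0$, and let $a^\circ=a-q\delta\xi e_{\rm odd}$. Set $\chi=1$ if $w'_1>w'_2$, and $\chi=0$ if $w'_1<w'_2$. If $w'_1=w'_2$, set
$$\chi=\mathbf 1[d\cdot a^\circ>q\pi(b)].$$
Her allocation and payment are
$$x^A=(1-\eta)X(\chi)+\eta\,\frac{a_{\rm odd}+2}{4}\,e_{\rm odd},\qquad
p^A=(1-\eta)\big(q\pi(b)\chi+q\delta\xi X_{\rm odd}(\chi)\big)+\frac{\eta a_{\rm odd}^2}{8}.$$

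Suppose type $a$ reports $\tilde a$, which has sign $\tilde\xi$ and outcome $\tilde\chi$. Up to a term independent of $\tilde a$, her utility is
$$(1-\eta)\big[X(\tilde\chi)\cdot a^\circ-q\pi(b)\tilde\chi\big]+(1-\eta)q\delta(\xi-\tilde\xi)X_{\rm odd}(\tilde\chi)-\frac\eta8(a_{\rm odd}-\tilde a_{\rm odd})^2.$$
Truthful reporting maximizes the first term and makes the other two vanish. The second term can be positive only if $\xi\ne\tilde\xi$, and it is at most $2q\delta$.

If $\xi\ne\tilde\xi$, the two types have different arguments of $\omega$. Their fine parts on "odd" then differ by at least
$$\tfrac78\,3^{-(2K-1)}-2\delta\ge3^{-2K}.$$
Whether or not their coarse parts agree, $|a_{\rm odd}-\tilde a_{\rm odd}|\ge q3^{-2K}$. The third term is therefore at most $-\eta q^23^{-4K}/8=-2q\delta$. Hence the rule is DSIC for $A$.

**Rule for $B$.** If $\alpha=1$ or $w\ne0$, he receives and pays nothing. Otherwise, he buys key $l$ at price $q/2$ whenever $S_l=1$, and he receives one shared item, chosen as follows.

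The *default* item is item $1$ if $y$ has a first nonzero digit and that digit is positive. Otherwise it is item $2$. If $w_1'=w_2'$, he receives the default item. If not, he receives the shared item with the larger coarse value. The default item is free and the other costs $q/2$.

When $w_1'=w_2'$, his values for the two shared items differ by less than $q/2$. Otherwise they differ by at least $1-q/2$. So he receives his preferred option among those available with his true key. Misreporting the key loses at least $q/2$ on the key items, and saves at most $q/2$ on the shared item. Hence the rule is DSIC for $B$.

**Feasibility.** Both bidders receive items only if $\alpha=\beta=0$ and $w=0$. In that case, (2) and the sign property of $F_\sigma$ show that $B$ receives item $1$ exactly when $\chi=1$. Since $X_1(\chi)=1-\chi$ and $X_2(\chi)=\chi$, no item is oversold.

**Penalty.** We always have $V_1=O(L\eta)$ and $V_2=0$. Moreover, $V_3=0$ when $w=0$, and $V_4\le\eta$ when $w=0$ and $w'=0$. Both $V_3$ and $V_4$ are at most $1$. Therefore
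$$\mathbb E\Phi=O(L\eta)+q^6\,O(Lq^3)+q^8\,O(q+Lq^3)=O(Lq^9)=O(L^{-53}).\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Fix an implementable rule on the support of $\bar P$, and write $\chi(a,b)=x_0^A(a,b)$.

**Step 1: a random path.** Draw $S$ and $h^*$ independently and uniformly from $\{0,1\}^L$. We define types $a_0,\dots,a_{2L-1}$ of $A$; in this proof, subscripts on $a$ and $b$ index types. All have $w=0$ and $\alpha=0$. The first $L$ have $\xi=-1$, and the last $L$ have $\xi=1$.

For $l\ge1$, we realize the digits $y_l=1,-1,0$ by taking $(h_l,g_l)$ to be, respectively,
$$(1,S_l),\qquad(0,1\oplus S_l),\qquad(h_l^*,h_l^*\oplus S_l).$$
The types are as follows.

- For $1\le l\le L-1$, type $a_l$ has $h_0=g_0=0$, digits $(y_l,y_{l+1})=(1,-1)$, and all other digits zero. Type $a_{2L-1-l}$ is defined in the same way with $(y_l,y_{l+1})=(-1,1)$.
- Type $a_0$ has $(h_0,g_0)=(1,0)$ and $y_1=-1$. Type $a_{2L-1}$ has $(h_0,g_0)=(0,1)$ and $y_1=1$. In these two types, the bits $h_l,g_l$ for $l\ge2$ are fresh uniform bits.

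For $0\le k\le2L-2$, let $b_k$ be the type of $B$ with $w'=0$, $\beta=0$, key $S$, index $k$, and switch bit $\sigma_k$. Let $\Delta_k=(a_{k+1}-a_k)/q$. We choose $\sigma_k$ so that
$$d(b_k)\cdot\Delta_k\ge\|\Delta_k\|_1/216>0.\tag{3}$$
By (2), the following choices work.

- For $k=0$, take $\sigma_0=1$. Then $\|\Delta_0\|_1\le\frac32$, and
$$d\cdot\Delta_0\ge\Big(\frac13-\frac1{18}\Big)-\Big(\frac12-\frac13+\frac98\Big(\frac1{18}+\frac1{27}\Big)\Big)=\frac1{144}.$$
- For $1\le k\le L-2$, take $\sigma_k\equiv k+1\pmod2$. The two types agree at all levels $l<k$, so $\|\Delta_k\|_1\le3\cdot3^{-k}$. Also
$$d\cdot\Delta_k=3^{-k}\Big(-\frac12+\frac23-\frac1{18}\Big)=\frac{3^{-k}}9.$$
- For $k=L-1$, take $\sigma_k=0$. Here $\xi$ rises from $-1$ to $1$. Thus $\|\Delta_k\|_1\le27\cdot3^{-L}$ and $d\cdot\Delta_k\ge\delta-6\cdot3^{-L}=3\cdot3^{-L}$.
- For $k\ge L$, take $\sigma_k=\sigma_{2L-2-k}$. This step has the form of step $2L-2-k$, with the digits negated and the direction reversed, so the same bounds apply.

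**Step 2: test profiles.** Most profiles on the path have exponentially small probability, so the penalty does not control them directly. We compare them with more likely profiles.

Let $\hat t$ and $\hat t'$ be fresh fine parts drawn from $\bar P$, conditioned on $\alpha=1$ and $\beta=1$. Call a pair $(j,s)\in(J\setminus\{0\})\times\{\pm1\}$ *admissible* unless $j\in\{+,-\}$ and $s=1$. For admissible pairs, define
$$a^{k,j,s}=s\big(e_j-d_j(b_k)e_0\big)+q\hat t,\qquad b^\downarrow=-e_1-e_2+q\hat t'.$$
For a type on the path, a superscript $\uparrow$ means that its flag bit is changed to $1$ and its coarse part to $e_1+e_2$. All these types lie in the support of $\bar P$. Set
$$
\begin{aligned}
U={}&\sum_{k,j,s}\Big[V_1(a^{k,j,s},b_k)+V_2(a^{k,j,s},b_k^\uparrow)\Big]
+\sum_{i=1}^{2L-2}\Big[V_3(a_i,b^\downarrow)+V_2(a_i^\uparrow,b^\downarrow)\Big]\\
&+V_4(a_0,b_0)+V_4(a_{2L-1},b_{2L-2}).
\end{aligned}
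$$

We bound the density of each of these random profiles with respect to $\bar P$.

- In the first sum, $S$ is uniform and independent of $\hat t$. Fixing the index costs a factor $2L$. Each nonzero coarse coordinate costs $q^{-3}$ for $A$ and $q^{-1}$ for $B$. The densities are $O(Lq^{-6})$ and $O(Lq^{-8})$.
- In the second sum, $b^\downarrow$ is independent of $S$. Averaging over $S$ makes the bits $g_1,\dots,g_L$ of $a_i$ uniform and independent of its other bits. Those other bits are uniform, apart from six fixed ones, counting $\xi$. The densities are $O(q^{-2})$ and $O(q^{-8})$.
- In the last two terms, the bits of $A$ at levels $l\ge2$ are independent of $S$. The densities are $O(L)$.

There are $O(L^2)$ terms. Taking the weights $q^6$ and $q^8$ into account,
$$\mathbb EU\le O(L^3q^{-8})\,\mathbb E_{\bar P}\Phi.\tag{4}$$

**Step 3: constraints on the path.** Fix all random choices and put $\zeta=U+4Lq$.

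Apply (1) to $b_k$ and $b_k^\uparrow$, with the type of $A$ fixed at $a^{k,j,s}$. This gives
$$(x_1^B+x_2^B)(a^{k,j,s},b_k)\le V_2(a^{k,j,s},b_k^\uparrow)+q.$$
Together with the definition of $V_1$, it follows that $|x_j^A-X_j(x^A_0)|\le U+q$ at the profile $(a^{k,j,s},b_k)$.

Next apply (1) to $a_i$ and $a^{k,j,s}$, with $b_k$ fixed. Their fine parts are at $\ell_1$-distance at most $4$. So $s(x_j^A-d_jx_0^A)$ at $a_i$ exceeds its value at $a^{k,j,s}$ by at most $4q$. Therefore, at every profile $(a_i,b_k)$,
$$s\big(x_j^A-X_j(\chi)\big)\le\zeta\qquad\text{for all admissible }(j,s).\tag{5}$$

For $1\le i\le2L-2$, apply (1) to $a_i$ and $a_i^\uparrow$, with $b^\downarrow$ fixed. This gives
$$(x_1^A+x_2^A)(a_i,b^\downarrow)\le V_2(a_i^\uparrow,b^\downarrow)+q.$$
By the definition of $V_3$, we get $(x_1^B+x_2^B)(a_i,b^\downarrow)\ge1-U-q$. The fine parts of $b^\downarrow$ and $b_k$ are at $\ell_1$-distance at most $L+2$. One more application of (1) yields
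$$(x_1^B+x_2^B)(a_i,b_k)\ge1-\zeta.\tag{6}$$

Finally, the two $V_4$ terms give
$$\chi(a_0,b_0)\ge1-\zeta,\qquad\chi(a_{2L-1},b_{2L-2})\le\zeta.\tag{7}$$

**Step 4: following the path.** We first move $A$, keeping $b_k$ fixed. On the items in $J$, write her allocations at $a_k$ and $a_{k+1}$ as $X(\chi)+u$ and $X(\chi')+u'$. We claim that, for every $j\in J$,
$$(u_j'-u_j)\Delta_{k,j}\le2\zeta|\Delta_{k,j}|.$$
For $j\notin\{+,-\}$, this follows from (5). The coordinate $+$ changes only at $k=0$, where it decreases. There $u'_+\ge-\zeta$ by (5), and $u_+\le1-\chi\le\zeta$ by (7). The coordinate $-$ changes only at $k=2L-2$, where it increases. There $u_-\ge-\zeta$ by (5), and $u'_-\le\chi'\le\zeta$ by (7). This proves the claim.

Now (1) gives $(\chi'-\chi)\,d\cdot\Delta_k\ge-2\zeta\|\Delta_k\|_1$. By (3),
$$\chi(a_{k+1},b_k)\ge\chi(a_k,b_k)-432\zeta.\tag{8}$$

Next we move $B$ from $b_k$ to $b_{k+1}$, keeping $a_{k+1}$ fixed. His value for item $1$ rises by $q/(4L)$, his value for the switch changes by at most $q^2$, and his other values are unchanged. By (1), $x_1^B$ falls by at most $4Lq\le\zeta$. Using (5), feasibility, this last fact, (6), feasibility and (5), in that order,
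$$
\begin{aligned}
\chi(b_{k+1})&\ge1-x_1^A(b_{k+1})-\zeta\ \ge\ x_1^B(b_{k+1})-\zeta\ \ge\ x_1^B(b_k)-2\zeta\\
&\ge1-x_2^B(b_k)-3\zeta\ \ge\ x_2^A(b_k)-3\zeta\ \ge\ \chi(b_k)-4\zeta.
\end{aligned}\tag{9}
$$

Chaining (8) and (9) between the endpoints in (7) gives $1\le900L\zeta$. Thus
$$U\ge\frac1{900L}-4Lq\ge\frac1{1000L}$$
for every outcome of the random choices. By (4), $\mathbb E_{\bar P}\Phi=\Omega(q^8L^{-4})=\Omega(L^{-52})$. $\blacksquare$

## Appendix B. Proofs of the reductions

### B.1 Proof of Lemma 2

**Writing $\Phi$ with hinges.** The function $\Phi$ is a weighted sum of $H=O(L)$ terms. Each is the indicator that at most four bits of $r$ take prescribed values, multiplied by $(\ell(z))_+$. Here $\ell$ is affine in at most two coordinates and satisfies $\ell\le1$.

For Boolean $r$, such a term equals $(\ell(z)-\#\text{mismatched bits})_+$, and the number of mismatches is affine in $r$. We may therefore extend $\Phi$ to fractional $r$ as a sum of hinges,
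$$\Phi(r,z)=\sum_{i=1}^H\lambda_i\big(\ell_i(r,z)\big)_+.$$
Each $\ell_i$ involves at most six variables and is at most $1$ on the unit cube. The function $\Phi/H$ is $1$-Lipschitz in each coordinate.

**The market.** Let $\mathcal R$ be the set of readable items, and set
$$\gamma=L^{-55},\qquad\nu=\gamma q^2/2,\qquad\theta=\nu/2,\qquad p=L^{-123},\qquad M=|\mathcal R|+1.$$
Multiply the values of $A$ and $B$ by $\gamma$. Translate each readable coordinate so that its largest value is $\nu$. Its other values are then at most $-\nu$. Translate every other coordinate by $-2\gamma$, which makes it negative. All these values are $O(\gamma)$ in absolute value. Scaling and translation do not change which allocation rules are implementable.

Add a bidder $C$ with her own items. Her value for a *mode* item is $M$ with probability $1-\theta$, and $-M$ otherwise. For each $j\in\mathcal R$ she has a *copy* item, whose value is $1/p$ with probability $p$, and $1$ otherwise. Let $\mu$ and $\hat r_j$ be the amounts of these items that are sold. The cost is
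$$\Gamma=\sum_{j\in\mathcal R}\big(|z_j-\hat r_j|-(1-\mu)\big)_++\frac1H\sum_{i=1}^H\lambda_i\big(\ell_i(\hat r,z)-\mu\big)_+.$$
Each term of the first sum is a sum of two hinges. The cost lies in $[0,M]$ and is $M$-Lipschitz in $\mu$. It equals $\|z_{\mathcal R}-\hat r\|_1$ at $\mu=1$, and $\Phi(\hat r,z)/H$ at $\mu=0$.

Define
$$\Pi_0=|\mathcal R|+(1-\theta)\Big(M+\nu\sum_{j\in\mathcal R}\mathbb Er_j\Big),$$
which does not depend on $P$. We show that
$$\text{optimal profit}=\Pi_0-\frac\theta H\,\mathrm{pen}(P)\pm O(\theta\gamma L+L^2p).\tag{10}$$
Since $\theta=L^{-67}/4$, the error term is $O(L^{-121})$. The lemma then follows from Proposition 1 and Lemma 1.

**Lower bound in (10).** Fix an implementable rule for $A$ and $B$, with DSIC payments. For each type of the opponent, shift a bidder's payments so that her smallest utility is zero. The rule is then IR. Utilities of two types differ by at most their $\ell_1$-distance, so all payments are $O(\gamma L)$ in absolute value.

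Offer $C$ the mode item at price $M$. Offer her copy $j$ at price $1$ if $r_j=1$, and at price $1/p$ otherwise. She buys when indifferent, so each copy earns $1$ in expectation.

If her mode value is $M$, offer each readable item to its bidder at price $\nu$, and sell nothing else to $A$ and $B$. If it is $-M$, run the fixed rule. This auction is DSIC and IR. We have $\hat r=r$ except with probability $O(Lp)$, which gives the lower bound.

**Upper bound in (10).** Fix a DSIC and IR auction, and fix the types of $A$ and $B$. Call a type of $C$ *plain* if all her copy values are $1$. Superscripts $\mathrm R$ and $\mathrm T$ denote the outcomes at the plain types with mode values $M$ and $-M$, respectively.

Consider a type whose only high copy value is on item $j$. She may report either plain type, and plain types have nonnegative utility. So her utility is at least
$$(1/p-1)\max(\hat r_j^{\rm R},\hat r_j^{\rm T})-2M,$$
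and her payment is at most $\big(1-\max(\hat r_j^{\rm R},\hat r_j^{\rm T})\big)/p+O(L)$. For each $j$, these types have probability at most $p$.

By IR, types with two or more high copy values contribute at most $O(L^2p)$ in expectation. The same bound holds for the payments of $A$ and $B$ at non-plain types. Since $\Gamma\ge0$, all non-plain types together contribute at most
$$\sum_{j\in\mathcal R}\big(1-\max(\hat r_j^{\rm R},\hat r_j^{\rm T})\big)+O(L^2p).\tag{11}$$

At the plain types, we bound payments by values and use the Lipschitz property in $\mu$. The two profits are at most
$$\sum_j\hat r_j^{\rm R}+M-\|z^{\rm R}_{\mathcal R}-\hat r^{\rm R}\|_1+\nu\sum_jr_j-\nu\|r-z^{\rm R}_{\mathcal R}\|_1\tag{12}$$
and
$$\sum_j\hat r_j^{\rm T}-\frac1H\Phi(\hat r^{\rm T},z^{\rm T})+O(\gamma L).\tag{13}$$
Both expressions are $O(L)$ in absolute value. Weighting them by $1-\theta$ and $\theta$, instead of by the exact probabilities, changes the total by $O(L^2p)$.

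For all reals $u,u'$ we have $(1-\theta)u+\theta u'-\max(u,u')\le-\theta|u-u'|$. Also $1-\theta\ge(1-\theta)\nu\ge\theta$. Adding (11) to the weighted sum of (12) and (13), and averaging over the types of $A$ and $B$, bounds the profit by
$$\Pi_0-\theta\,\mathbb E\Big[\|r-z^{\rm R}_{\mathcal R}\|_1+\|z^{\rm R}_{\mathcal R}-\hat r^{\rm R}\|_1+\|\hat r^{\rm R}-\hat r^{\rm T}\|_1+\frac1H\Phi(\hat r^{\rm T},z^{\rm T})\Big]+O(\theta\gamma L+L^2p).$$
By the triangle inequality and the Lipschitz property of $\Phi/H$, the bracket is at least $\Phi(r,z^{\rm T})/H$. Fixing the type of $C$ leaves an implementable rule for $A$ and $B$, so $\mathbb E\Phi(r,z^{\rm T})\ge\mathrm{pen}(P)$. $\blacksquare$

### B.2 Proof of Lemma 3

Call $z_j$ and $1-z_j$ *literals*. For each hinge $\lambda(\ell)_+$, write
$$2\ell=\tau-\sum_{i=1}^sY_i,$$
where $\tau$ is an integer, $s\le14$, and the $Y_i$ are literals, possibly repeated. If $\tau\le0$, the hinge vanishes and we discard it. Otherwise,
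$$-\lambda(\ell)_+=\frac\lambda2\min\Big(\tau,\sum_iY_i\Big)-\frac{\lambda\tau}2.\tag{14}$$

For this hinge, create one *token* item for each $Y_i$, and $\min(\tau,s)$ *slot* items. Every token–slot pair is a package of value $\lambda/2$. If amounts $Y_1,\dots,Y_s$ of the tokens are available, the most that these packages can earn is $\frac\lambda2\min(\tau,\sum_iY_i)$.

Let $W$ be the larger of $7H$ and the given bound on the values. For each original item $j$, create an item $j^*$ and two packages:

- $I_j$, of value $2W$, consists of $j$, $j^*$ and all tokens of the literal $z_j$;
- $I_j'$, of value $W$, consists of $j^*$ and all tokens of the literal $1-z_j$.

Suppose the bidders receive amounts $z$ of the original items and nothing else. Changing the fraction sold of one of these packages changes the best token–slot revenue at a rate of at most $7H\le W$. So it never hurts to increase the fraction of $I_j'$ until $j^*$ is exhausted. It also never hurts to shift weight from $I_j'$ to $I_j$ until $j$ is exhausted.

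It is therefore optimal to sell $1-z_j$ of $I_j$ and $z_j$ of $I_j'$. The remaining amount of each token then equals its literal. By (14), the best package revenue is
$$\text{constant}-W\sum_jz_j-\Gamma(z).$$

Add $W$ to each bidder's value for every item she was allowed to receive, and give her value zero for all other items. Withdrawing items of identically zero value from a bidder affects neither DSIC nor IR, so we may assume she receives none. Adding $W$ times the amount received to each payment is then a bijection between the bidders' DSIC and IR rules in the two markets. It cancels the term $-W\sum_jz_j$, so the optima differ by a constant.

The packages $I_j$ form one disjoint class, and the packages $I_j'$ form another. Number the tokens and the slots of each hinge from $1$, and classify a token–slot pair by the sum of its two numbers modulo $14$. This gives $14$ more disjoint classes. $\blacksquare$

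### B.3 Proof of Lemma 4

**One package.** Consider a package $I$ with $s$ items and value $v$. Set
$$\pi_0=(1-p)^s,\qquad G=\frac{9v}{p^2},\qquad w=\frac{v+(1-\pi_0)G}{s\pi_0},\qquad Q_I=(1-\pi_0)(sw+G).$$
Since $\pi_0\ge\frac23$ and $1-\pi_0\ge sp(1-p)^{s-1}$, we have $pG\le w\le G$.

The new bidder values each item of $I$ at $w+G$ with probability $p$, and at $w$ otherwise, independently. She values other items at zero. Identify her type with her set $T$ of high items, and call $T=\emptyset$ *plain*.

For $f\in[0,1]$, consider the menu that offers a fraction $f$ of all of $I$ at price $fsw$, and all of $I$ at price $sw+(1-f)G$. The plain type weakly prefers the first option, and every other type weakly prefers the second. All have nonnegative utility. The expected revenue is
$$\pi_0fsw+(1-\pi_0)\big(sw+(1-f)G\big)=Q_I+vf.\tag{15}$$

Conversely, consider any truthful and IR menu in which the plain type receives $f_j$ of item $j\in I$. We claim that
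$$\text{expected revenue}\le Q_I+v\min_{j\in I}f_j.\tag{16}$$

Let $\bar f$ be the mean of the $f_j$. The plain type pays at most $sw\bar f$. Suppose that type $\{j\}$ receives $1-\epsilon_{ji}$ of item $i$. Her utility is at least $Gf_j$, so she pays at most
$$sw+G-Gf_j-w\sum_{i\ne j}\epsilon_{ji}.$$
A type $T$ with $|T|\ge2$ may report $\{j\}$ for any $j\in T$. Her utility is therefore at least $Gf_j+G\sum_{i\in T\setminus\{j\}}(1-\epsilon_{ji})$, and she pays at most
$$sw+G-Gf_j+G\sum_{i\in T\setminus\{j\}}\epsilon_{ji}.$$

Average the last bound uniformly over $j\in T$, with one exception. If the $f_j$ are not all equal, fix one pair $T$ consisting of a maximizer and a minimizer of $f_j$, and give them weights $\frac23$ and $\frac13$. Now take the expectation over types. The coefficient of each $\epsilon_{ji}$ is at most
$$\tfrac23p^2G-p(1-p)^{s-1}w\le0.$$
The exceptional pair has probability at least $\frac23p^2$. By symmetry, the remaining terms sum to at most
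$$Q_I+v\bar f-\frac{p^2G}{9}\big(\max_jf_j-\min_jf_j\big).$$
Since $p^2G/9=v$, this proves (16).

**The whole class.** Replace every package in the class, and let $Q=\sum_IQ_I$. The packages are disjoint, so all new bidders are plain with probability at least $1-mp$. This event is independent of the old bidders' types.

Take an auction for the old market. Offer each new bidder the menu in (15), where $f$ is the fraction of her package that the old auction sells. If all new bidders are plain, run the rest of the old auction. Otherwise, sell nothing else and charge nobody else. The result is DSIC and IR, and it is feasible by disjointness. Hence
$$\mathrm{OPT}_{\rm new}\ge\mathrm{OPT}_{\rm old}+Q-mpR.$$

Conversely, take an auction for the new market and fix all new bidders at their plain types. Selling the fraction $f_I=\min_{j\in I}f_j$ of each replaced package gives a DSIC and IR auction for the old market.

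By (16), the new bidder for a package $I$ of value $v$ pays at most $Q_I+v\,\mathbb Ef_I+vmp$ in expectation. The old bidders and the remaining packages contribute at most $mpR$ from profiles where some new bidder is not plain. Multiplying $\sum_Iv\,\mathbb Ef_I$ by the probability that all new bidders are plain reduces it by at most $mpR$. What remains, apart from $Q$, is this probability times the revenue of the old-market auction. Since $\mathrm{OPT}_{\rm old}\ge0$,
$$\mathrm{OPT}_{\rm new}\le\mathrm{OPT}_{\rm old}+Q+3mpR.$$

Finally, the new values add at most $\sum_I2sG\le18mR/p^2$ to the size. $\blacksquare$

## Appendix C. Proofs of Theorems 1 and 2

Take $T$ independent copies of the market in Corollary 1, where $T=1$ for Theorem 1 and $T=\lceil L^{c_2}\rceil$ for Theorem 2. Each copy has its own bidders, items and function $\omega$. Bidders have value zero for the items of other copies.

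Given $m$, choose $K$ as large as possible so that there are at most $m$ bidders and $m$ items, and pad with zero values. Then $K=\Omega(m)$ in the first case and $K=m^{\Omega(1)}$ in the second. We reuse $D_\omega$ and $\bar D$ for the combined distributions, so that $\omega$ now has $T2^K$ entries. Put $\varepsilon=TL^{-c_2}$.

Optimal revenue is additive over the copies. One inequality follows by running auctions side by side. For the other, fixing the types in all other copies leaves a DSIC and IR auction for the remaining copy. Hence, for every $\omega$,
$$\mathrm{OPT}(D_\omega)\ge\mathrm{OPT}(\bar D)+2\varepsilon.\tag{17}$$

We may assume that the total payment of the learner's auction lies in $[0,m]$. To see this, replace $p_i(v)$ by $p_i(v)-p_i(0,v_{-i})$, which preserves DSIC. Payments do not decrease, because the zero type has nonnegative utility. The new payments are nonnegative, because the zero type prefers to report truthfully. IR still holds, because any bidder can report zero and pay nothing. IR then bounds the total payment by $m$.

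Draw the entries of $\omega$ independently and uniformly, and suppose $N\le2^{K/2}$. Condition on the learner's coins and on all the variables that generate the samples. This fixes $\widehat{\mathcal M}$ and at most $N$ entries of $\omega$ in each copy. The other entries remain independent and uniform.

The conditional mean of $D_\omega$ is within total variation distance $TN2^{-K}$ of $\bar D$. Since $\widehat{\mathcal M}$ is DSIC and IR, the conditional mean of $\mathrm{Rev}(\widehat{\mathcal M},D_\omega)$ is at most
$$\mathrm{OPT}(\bar D)+mT2^{-K/2}\le\mathrm{OPT}(\bar D)+\varepsilon/2.$$

Changing one entry of $\omega$ changes this revenue by at most $m2^{-K}$. By the Efron–Stein inequality, its conditional variance is at most $T2^K(m2^{-K})^2$. Chebyshev's inequality and (17) give
$$\mathbb P\Big(\mathrm{Rev}(\widehat{\mathcal M},D_\omega)\ge\mathrm{OPT}(D_\omega)-\varepsilon\Big)\le\frac{4Tm^22^{-K}}{\varepsilon^2}\le2^{-K/2}$$
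for large $m$, because $m$, $T$ and $1/\varepsilon$ are polynomial in $K$.

This bound holds on average over $\omega$, and hence for some $\omega$. For $T=1$ we have $\varepsilon\ge m^{-c_2}$, and only one marginal depends on $\omega$. This proves Theorem 1. For $T=\lceil L^{c_2}\rceil$ we have $\varepsilon\ge1$, which proves Theorem 2. $\blacksquare$
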